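\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\F}{\mathrm{F}}

\title{\LARGE\bf A Sharp Lower Bound on the Observability Radius\\
of Networks with Independent Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural observability guarantees that almost every choice of edge
weights yields an observable network, but it provides no margin. This
paper supplies one in terms of the observability radius, that is, the
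Frobenius norm of the smallest change of the existing edge weights that
hides a mode from the sensors. For every structurally observable
directed network with $n$ nodes, whose weights are independent with
densities bounded by $\rho$, we prove that the radius is at most
$\varepsilon$ with probability at most $30\rho n^2\varepsilon$. More
generally, the expected radius is at least
$\kappa^{3/2}n^{-1-1/\kappa}/(60\rho)$, where the integer $\kappa\ge1$
measures the slack in Lin's graph conditions. For weights uniform in
$[0,1]$ and every $\kappa<n/2$, a star with $\kappa$ hubs attains this
bound up to an absolute constant. In particular, for these weights the
ordinary star is, up to a constant factor, the least robust of all
structurally observable networks. At the other extreme, and again for
weights uniform in $[0,1]$, we construct networks with $O(\log n)$
sensors whose radius is of order $\sqrt{\log n}$ with high probability.
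\end{abstract}

\section{Introduction}
The interconnection graph of a large network is usually known much
better than its weights. For this reason, sensors are commonly placed by
means of structural conditions. By Lin's theorem and its multivariable
extension \cite{Lin,SP}, two conditions on the graph decide whether
almost every choice of weights gives an observable system. This result
underlies much of the literature on the control of complex networks
\cite{LSB}.

A standard objection is that a generic property may hold with a
negligible margin. For the classical measures the objection is correct.
Gramians can be exponentially ill conditioned in the network cardinality
\cite{PZB}. Likewise, the distance to the nearest unobservable system
\cite{Paige,Eising} can decay faster than any power of the cardinality,
even when the weights are random (Remark~\ref{rem:classical}).

The latter distance, however, lets a perturbation create edges between
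arbitrary nodes. Bianchin, Frasca, Gasparri, and Pasqualetti \cite{BFGP}
introduced the \emph{network observability radius} $\delta$, in which
only prescribed edges can be modified, and raised the question of how it
depends on the topology. In this work we show that, for this radius and
for independent weights with bounded densities, Lin's conditions alone
imply a margin of order $n^{-2}$. The margin does not depend on the
number of edges, the degrees, or the distance of the nodes from the
sensors, and its order cannot be improved.

\smallskip\noindent
\textbf{Related work} For weights uniform in $[0,1]$, the paper
\cite{BFGP} bounds $\E[\delta]$ from above in terms of disjoint edge
cuts. It also solves two examples: $\E[\delta]=1/n$ for the line, and
$\E[\delta]\sim1/(\sqrt2\,n^2)$ for the star. It gives no lower bound
for other graphs. Computing the radius is NP-hard for general affine
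perturbation structures \cite{ZXZ}. Whether some perturbation with a
given pattern, of any size, destroys controllability is studied in
\cite{PTSC}, and resilience of the structural rank to edge deletions in
\cite{BCZ}. Controllability of Wigner matrices is established in
\cite{OT}. For arbitrary sparsity patterns, \cite{CC} bounds the
componentwise condition numbers of determinants and inverses of Gaussian
matrices. Those problems involve no unknown eigenvalue.

Our problem amounts to estimating the measure of a tube around an
algebraic set, and the closest general results are \cite{Lotz,BL}. With
one sensor and $m$ edges, the unobservable networks form a hypersurface
of degree at most $n(n-1)/2$. If the weight vector is uniform in a ball
of radius $\sqrt m$, so that the weights are of order one, then
\cite[Theorem 1.1]{BL} yields a margin of order $n^{-2}m^{-1/2}$. We
remove the dependence on $m$, allow arbitrary independent weights with
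bounded densities, and obtain the optimal order in higher codimension.
We follow Renegar \cite{Renegar} and Demmel \cite{Demmel} in comparing
the local and the total volume of a complex variety. The Gaussian form
of the local estimate is also known \cite{Klartag,BH}. The new
ingredients are a description of the unobservable set one group of rows
at a time, and the resulting bound on its total volume
(Lemmas~\ref{lem:sections} and~\ref{lem:total}).

\smallskip\noindent
\textbf{Contribution} This paper contains three results. First, we
associate with a graph and its sensors an integer $\kappa$, the
\emph{surplus}, which is positive exactly when the network is
structurally observable. If $\kappa\ge1$ and the weights are independent
with densities bounded by $\rho$, we prove (Theorem~\ref{thm:main}) that
\begin{align*}
 \Pr(\delta\le\varepsilon)\le
 n\left(\frac{30\rho n\varepsilon}{\kappa^{3/2}}\right)^{\kappa}
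 \qquad\text{for all }\varepsilon>0 .
\end{align*}
The bound holds even if complex perturbations are allowed.

Second, we identify least robust topologies. For weights uniform in
$[0,1]$ and all $1\le\kappa<n/2$, the minimum of $\E[\delta]$ over the
networks with $n$ nodes and surplus $\kappa$ lies between $1/60$ and $6$
times $\kappa^{3/2}n^{-1-1/\kappa}$. A star with $\kappa$ hubs achieves
this order (Theorem~\ref{thm:star}). Thus, the rate found in \cite{BFGP}
for the star is the worst possible among all structurally observable
networks.

Third, for the same uniform weights, we show that robustness need not
deteriorate with the cardinality. With $p\ge C\log n$ sensors, a chain
of finite projective geometries has radius of order $\sqrt p$ with high
probability (Theorem~\ref{thm:line}).

\smallskip\noindent
\textbf{Paper organization} Section~\ref{sec:setup} introduces the model
and the surplus. Section~\ref{sec:bound} proves the lower bound.
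Section~\ref{sec:examples} treats stars with several hubs and block
lines, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{The Observability Radius and the Surplus of a Network}
\label{sec:setup}
We adopt the model of \cite{BFGP}. Let $\mc G=(\mc V,\mc E)$ be a
directed graph on $\mc V=\{1,\dots,n\}$, possibly with self-loops. The
edge $(i,j)$ carries information from $j$ to $i$, and paths follow this
direction. Let $\mc A_{\mc G}$ be the space of real matrices
$A=[a_{ij}]$ with $a_{ij}=0$ for $(i,j)\notin\mc E$. The sensors form a
set $\mc O\subset\mc V$ of cardinality $p$, with $1\le p<n$. The rows of
$C_{\mc O}$ are the canonical vectors $e_i^\T$, $i\in\mc O$, and the
dynamics are
\begin{align*}
 x(t+1)=Ax(t),\qquad y(t)=C_{\mc O}x(t).
\end{align*}
A real or complex matrix $B$ is \emph{unobservable} if $Bx=\lambda x$
and $C_{\mc O}x=0$ for some $\lambda\in\CC$ and some nonzero
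$x\in\CC^n$. The observability radius of $A\in\mc A_{\mc G}$ is
\begin{align}\label{eq:radius}
 \delta=\min\{\|\Delta\|_\F \;:\; \Delta\in\mc A_{\mc G},\
 A+\Delta\text{ is unobservable}\}.
\end{align}
The network is \emph{structurally observable} if some matrix in
$\mc A_{\mc G}$ is observable. Our assumption on the weights is the
following:
\begin{itemize}
\item[(A1)] The weights are independent real random variables, and each
 has a density bounded by $\rho$.
\end{itemize}
The weights need not be centered or identically distributed. Uniform
weights in $[0,1]$ satisfy (A1) with $\rho=1$. Opposite edges carry
independent weights.

For $U\subseteq\mc V$, let
$R(U)=\{i:(i,j)\in\mc E\text{ for some }j\in U\}$ be the set of nodes
that receive information from $U$. Let $\chi(U)=0$ if $U\subseteq R(U)$,
and $\chi(U)=1$ otherwise. We define the \emph{surplus} of the network
as
\begin{align}\label{eq:surplus}
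 \kappa=\min_{\emptyset\ne U\subseteq\mc V\setminus\mc O}
 \big(|R(U)|-|U|+\chi(U)\big).
\end{align}
Let $Z\subseteq\CC^{\mc E}$ be the set of \emph{complex} weights that
make the network unobservable. This set is algebraic, as it is defined
by the $n\times n$ minors of the observability matrix. Dimensions and
codimensions of algebraic sets are always complex, and the empty set has
infinite codimension. The next lemma restates Lin's conditions and keeps
track of their slack.

\begin{lemma}{\bf\emph{(Properties of the surplus)}}\label{lem:surplus}
\begin{enumerate}
\item The codimension of $Z$ is at least $\kappa$.
\item The network is structurally observable if and only if
 $\kappa\ge1$.
\item Let every node outside $\mc O$ have a self-loop. Then $\kappa$ is
 the largest $k$ such that every node outside $\mc O$ has $k$ paths to
 $\mc O$ that pairwise share only their first node.
\end{enumerate}
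\end{lemma}
\begin{IEEEproof}
Fix a nonempty $U\subseteq\mc V\setminus\mc O$. Consider the triples
$(\lambda,x,B)$ with $Bx=\lambda x$, where $B$ is a complex matrix
compatible with $\mc G$, the support of $x$ is $U$, and one designated
entry of $x$ equals one. If $\chi(U)=1$, the equation of a node in
$U\setminus R(U)$ forces $\lambda=0$. Hence, $(\lambda,x)$ ranges over a
set of dimension at most $|U|-\chi(U)$. Given $(\lambda,x)$, each node
in $R(U)$ imposes one nontrivial affine equation on its own row of $B$.
The triples therefore form a constructible set of dimension at most
$|\mc E|-|R(U)|+|U|-\chi(U)$. Since $Z$ is the union over $U$ of the
projections of these sets, (i) follows.

If $\kappa\ge1$, then $Z$ is a proper algebraic set, and it cannot
contain $\R^{\mc E}$. If $\kappa\le0$, then some $U$ in
\eqref{eq:surplus} satisfies $|R(U)|<|U|$ or $R(U)=U$. In the first
case, every $A\in\mc A_{\mc G}$ has a null vector supported in $U$. In
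the second, the vectors supported in $U$ form an invariant subspace,
which contains an eigenvector. This proves (ii).

In (iii) we have $\kappa=\min_U|R(U)\setminus U|$, and
$R(U)\setminus U$ meets every path from $U$ to $\mc O$. Conversely, let
$v\notin\mc O$, and let a set $W\not\ni v$ meet every path from $v$ to
$\mc O$. The set $U$ of nodes reachable from $v$ while avoiding $W$ is
disjoint from $\mc O$, and $R(U)\setminus U\subseteq W$. The statement
now follows from Menger's theorem.
\end{IEEEproof}

\begin{remark}{\bf\emph{(The sparsity constraint is essential)}}
\label{rem:classical}
No polynomial lower bound holds if $\Delta$ in \eqref{eq:radius} can be
a full matrix. Take the directed line with edges $(i,i+1)$, sensor $1$,
and independent weights $a_i=a_{i,i+1}$ uniform in $[0,1]$. Let
$\lambda$ be the geometric mean of $a_2,\dots,a_{n-1}$. Set $x_1=0$,
$x_2=1$, and $x_{i+1}=\lambda x_i/a_i$ for $2\le i<n$. Then $x_n=1$ and
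$\|(A-\lambda I)x\|\le\sqrt2$. Thus, the perturbation
$-(A-\lambda I)xx^\T/\|x\|^2$ prevents observability and has norm at
most $\sqrt2/\|x\|$. By Donsker's theorem,
$n^{-1/2}\max_{i\ge2}\log x_i$ converges in law to the maximum of a
Brownian bridge, which is almost surely positive. Hence, the
unconstrained radius is below $\exp(-n^{1/3})$ with probability tending
to one. \hfill$\square$
\end{remark}

\section{A Lower Bound on the Observability Radius for Arbitrary
Topologies}\label{sec:bound}
The proof uses only one feature of the model: each weight enters a
single row of the network matrix, and it does so affinely. We therefore
work in this generality. Let $g_i\in\R^n$ and
$F_i\in\R^{n\times m_i}$ be fixed, and let $m=\sum_im_i$. For
$z=(z_1,\dots,z_n)\in\CC^m$, with $z_i\in\CC^{m_i}$, let
\begin{align}\label{eq:family}
 A(z)=\begin{bmatrix}g_1+F_1z_1&\cdots&g_n+F_nz_n\end{bmatrix}^\T,
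 \qquad Z=\{z\in\CC^m : A(z)\text{ is unobservable}\}.
\end{align}
Let $a=(a_1,\dots,a_n)\in\R^m$ be a random vector whose $m$ coordinates
satisfy (A1). The setting of Section~\ref{sec:setup} is recovered when
$g_i=0$ and the columns of $F_i$ are the vectors $e_j$ with
$(i,j)\in\mc E$. In that case $\delta\ge\dist(a,Z)$, where the distance
is Euclidean.

We proceed in three steps. We first describe the sections of $Z$
obtained by freezing some rows. We then estimate the volume of $Z$
weighted by a Gaussian centered at $a$: this volume is large when $a$ is
close to $Z$, but its expectation is small. Markov's inequality
concludes the argument.

\subsection{Sections of the unobservable set}
For a nonempty $S\subseteq\mc V$, let
$\mc P_S=\prod_{i\in S}\CC^{m_i}$ and $m_S=\dim\mc P_S$. Given complex
values $u=(z_i)_{i\notin S}$ and a set $X\subseteq\CC^m$, define the
section $X(u)=\{v\in\mc P_S:(u,v)\in X\}$.

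\begin{lemma}{\bf\emph{(Components of a section)}}\label{lem:sections}
For every nonempty $S$ and every $u$,
\begin{enumerate}
\item each irreducible component of $Z(u)$ has codimension at most $|S|$
 in $\mc P_S$;
\item each component of codimension $|S|$ is a product
 $\prod_{i\in S}\Pi_i$ of affine hyperplanes
 $\Pi_i\subset\CC^{m_i}$; and
\item there are at most $n-p$ components of codimension $|S|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call a pair $(\lambda,x)$ \emph{admissible} if $x\ne0$, $C_{\mc O}x=0$,
and $(g_i+F_iu_i)^\T x=\lambda x_i$ for all $i\notin S$. For such a
pair, let
\begin{align}\label{eq:L}
 L(\lambda,x)=\{v\in\mc P_S:A(u,v)x=\lambda x\}
 =\prod_{i\in S}\{v_i:(F_i^\T x)^\T v_i=\lambda x_i-g_i^\T x\}.
\end{align}
The $i$-th factor is a hyperplane if $F_i^\T x\neq0$, and otherwise it
is empty or the whole space. The section $Z(u)$ is the union of the sets
\eqref{eq:L}.

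Let $L$ be a component of $Z(u)$. Choose $v^*\in L$ and an open ball
$\mc B$ centered at $v^*$ that meets no other component. A nonempty
affine space is irreducible. Consequently, \emph{every set \eqref{eq:L}
that meets $\mc B$ is contained in $L$}. In particular,
$v^*\in L(\lambda^*,x^*)\subseteq L$ for some admissible pair. This
proves (i). If $L$ has codimension $|S|$, then $L=L(\lambda^*,x^*)$ and
$F_i^\T x^*\ne0$ for all $i\in S$. This proves (ii).

In the latter case we also have the following rigidity property:
\begin{align}\label{eq:rigid}
 L(\lambda,x)=L\quad\text{for every admissible $(\lambda,x)$
 sufficiently close to $(\lambda^*,x^*)$.}
\end{align}
Indeed, for such pairs all factors in \eqref{eq:L} are hyperplanes, and
the distance from $v^*$ to their product tends to zero as
$(\lambda,x)\to(\lambda^*,x^*)$. Thus, $L(\lambda,x)$ meets $\mc B$, is
contained in $L$, and has the same dimension as $L$.

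To prove (iii), let $L_j=L(\lambda_j,x^j)$, $j=1,\dots,r$, be the
distinct components of codimension $|S|$, with pairs chosen as above. We
first show that the $\lambda_j$ are distinct. Suppose that
$\lambda_1=\lambda_2$. For small $s\neq0$ the pair
$(\lambda_1,x^1+sx^2)$ is admissible, and by \eqref{eq:rigid} it defines
$L_1$. Subtracting the two eigenvector equations gives
$A(u,v)x^2=\lambda_2x^2$ for all $v\in L_1$. Hence $L_1\subseteq L_2$, a
contradiction.

Next, we show that the $x^j$ are linearly independent. Otherwise, after
relabeling, $x^1+\sum_{j\ge2}c_jx^j=0$. For $\lambda$ near $\lambda_1$
define
\begin{align*}
 x(\lambda)=x^1+\sum_{j\ge2}
 \frac{\lambda_1-\lambda}{\lambda_j-\lambda}\,c_jx^j .
\end{align*}
Then $x(\lambda_1)=x^1$, $C_{\mc O}x(\lambda)=0$, and, for $i\notin S$,
\begin{align*}
 (g_i+F_iu_i)^\T x(\lambda)-\lambda x_i(\lambda)
 =(\lambda_1-\lambda)\Big(x^1_i+\sum_{j\ge2}c_jx^j_i\Big)=0 .
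\end{align*}
Thus $(\lambda,x(\lambda))$ is admissible, and \eqref{eq:rigid} gives
$L(\lambda,x(\lambda))=L_1$ for all $\lambda$ near $\lambda_1$. For
$v\in L_1$, the matrix $A(u,v)$ would then have infinitely many
eigenvalues, which is impossible. Since the $x^j$ lie in the kernel of
$C_{\mc O}$, we conclude that $r\le n-p$.
\end{IEEEproof}

\subsection{Gaussian volume of the unobservable set}
Let $\vol_{2d}$ denote the $2d$-dimensional Hausdorff measure. We use
three classical facts about an algebraic set $Y\subseteq\CC^m$ of
dimension at most $d=m-k$; see \cite{Chirka,Federer}.
\begin{itemize}
\item[(F1)] For almost every $u$, the section $Y(u)$ has codimension at
 least $k$ in $\mc P_S$. This is the theorem on the dimension of generic
 fibers.
\item[(F2)] For every Borel function $f\ge0$, Wirtinger's formula holds:
 \begin{align}\label{eq:wirtinger}
  \int_Yf\dd\vol_{2d}=\sum_{|J|=k}\ \int_{\CC^{d}}\
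  \sum_{z\in Y:\ \pi_J(z)=w}f(z)\dd w .
 \end{align}
 Here $J$ ranges over the sets of $k$ coordinates, and $\pi_J$ deletes
 the coordinates in $J$. This is the area formula, because the real
 Jacobians of the maps $\pi_J$ on a complex $d$-plane sum to one by the
 Cauchy--Binet identity.
\item[(F3)] If $Y$ has pure dimension $d$, then its volume in a ball
 grows polynomially with the radius, and $Y$ is area minimizing
 \cite[5.4.19]{Federer}. Hence,
 $\int_Y\operatorname{div}_YX\dd\vol_{2d}=0$ for every smooth vector
 field $X$ that decays rapidly together with its derivatives. Here
 $\operatorname{div}_Y$ is the trace of the derivative on the real
 tangent space of $Y$.
\end{itemize}
For $t>0$ and $z\in\CC^\ell$, in any dimension $\ell$, let
$\varphi_t(z)=(\pi t^2)^{-\ell}\exp(-\|z\|^2/t^2)$.

The next inequality is known; see \cite[Section 1]{Klartag} and
\cite{BH}. We include a proof that covers singular sets and does not
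require a complete intersection.

\begin{lemma}{\bf\emph{(Volume near a point)}}\label{lem:local}
Let $Y\subseteq\CC^m$ be a nonempty algebraic set of pure codimension
$k$. For all $b\in\CC^m$ and $t>0$,
\begin{align*}
 \int_Y\varphi_t(z-b)\dd\vol_{2(m-k)}(z)\ge
 (\pi t^2)^{-k}\exp\big(-\dist(b,Y)^2/t^2\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $d=m-k$. The case $d=0$ is immediate, so let $d\geq1$. Smooth points
are dense in $Y$. After a scaling and a translation, it therefore
suffices to show that
$\int_Ye^{-\|z-b\|^2}\dd\vol_{2d}\ge\pi^de^{-\|b\|^2}$ when the origin
is a smooth point of $Y$. Let $\langle\cdot,\cdot\rangle$ be the real
inner product and, for $s>0$, define
\begin{align*}
 h_s(z)=s^{-d}\exp\big(-\|z\|^2/s+2\langle b,z\rangle\big),\qquad
 X_s(z)=\tfrac12\,h_s(z)\,(b+z/s).
\end{align*}
Denote by $\parallel$ and $\perp$ the components tangent and normal to
$Y$. Since $\nabla h_s=2h_s\,(b-z/s)$ and $\operatorname{div}_Yz=2d$,
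\begin{align*}
 \partial_sh_s=h_s\Big(\frac{\|z\|^2}{s^2}-\frac ds\Big),\qquad
 \operatorname{div}_YX_s=h_s\Big(\frac ds+\|b^\parallel\|^2
 -\frac{\|z^\parallel\|^2}{s^2}\Big).
\end{align*}
By adding these identities and using (F3) we obtain
\begin{align*}
 \frac{\mathrm d}{\mathrm ds}\int_Yh_s\dd\vol_{2d}
 =\int_Yh_s\Big(\|b^\parallel\|^2+\frac{\|z^\perp\|^2}{s^2}\Big)
 \dd\vol_{2d}\ge0 .
\end{align*}
As $s\to0$, the integral of $h_s$ over a smooth neighborhood of the
origin in $Y$ tends to $\pi^d$. Hence
$\int_Yh_1\dd\vol_{2d}\ge\pi^d$, which is the desired inequality.
\end{IEEEproof}

We now average over the center. Let
$\psi_i(z_i)=\E[\varphi_t(z_i-a_i)]$, which is a probability density on
$\CC^{m_i}$, and let $\psi_S=\prod_{i\in S}\psi_i$. By independence,
$\E[\varphi_t(z-a)]=\psi_{\mc V}(z)$.

\begin{lemma}{\bf\emph{(Expected volume of a hyperplane)}}
\label{lem:hyperplane}
For every affine hyperplane $\Pi\subset\CC^{m_i}$,
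\begin{align*}
 \int_\Pi\psi_i\dd\vol_{2(m_i-1)}\le\frac{2\rho}{\sqrt\pi\,t}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $\Pi=\{v:h^\T v=c\}$ with $\|h\|=1$. After multiplying $h$ and $c$
by the imaginary unit if necessary,
$\|\operatorname{Re}h\|\ge1/\sqrt2$. We use \cite[Theorem 1.2]{RV},
which combines results of Rogozin and Ball: if a real random vector has
independent coordinates with densities bounded by $\rho$, then its inner
product with a unit vector has a density bounded by $\sqrt2\rho$. Thus,
the density of $\operatorname{Re}(h^\T a_i)$ is at most $2\rho$. Since
$\dist(a_i,\Pi)=|h^\T a_i-c|$, integration of the Gaussian along $\Pi$
gives
\begin{align*}
 \int_\Pi\psi_i\dd\vol_{2(m_i-1)}
 =\frac{\E\big[e^{-|h^\T a_i-c|^2/t^2}\big]}{\pi t^2}
 \le\frac{2\rho}{\pi t^2}\int_\R e^{-s^2/t^2}\dd s
 =\frac{2\rho}{\sqrt\pi\,t}.
\end{align*}
\end{IEEEproof}

Let $Z_k$ be the union of the irreducible components of $Z$ of
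codimension $k$. By Lemma~\ref{lem:sections} with $S=\mc V$, the set
$Z_k$ is empty for $k>n$. In the next bound, the binomial coefficient
counts sets of nodes rather than sets of edges. This is why the final
estimate does not depend on $m$.

\begin{lemma}{\bf\emph{(Expected volume of the unobservable set)}}
\label{lem:total}
For $1\le k\le \min\{m,n\}$,
\begin{align*}
 \int_{Z_k}\psi_{\mc V}\dd\vol_{2(m-k)}
 \le(n-p)\binom nk\Big(\frac{2\rho}{\sqrt\pi\,t}\Big)^k .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:wirtinger} to $Z_k$, and group the sets $J$ according to
the set $S$ of rows to which their coordinates belong. Necessarily,
$1\le|S|\le k\le m_S$. For each $S$, enlarge the group to all sets of
$k$ coordinates of $\mc P_S$, and integrate last over the variables
$u=(z_i)_{i\notin S}$. By (F1), for almost every $u$ we can apply
\eqref{eq:wirtinger} again, now to $Z_k(u)\subseteq\mc P_S$. This yields
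\begin{align}\label{eq:slicing}
 \int_{Z_k}\psi_{\mc V}\dd\vol_{2(m-k)}\le
 \sum_{S:\ |S|\le k\le m_S}\int\psi_{\mc V\setminus S}(u)
 \bigg(\int_{Z_k(u)}\psi_S\dd\vol_{2(m_S-k)}\bigg)\dd u .
\end{align}
Only the components of $Z_k(u)$ of codimension exactly $k$ contribute to
the inner integral.

We claim that, for almost every $u$, each such component $L$ is also a
component of $Z(u)$. Let $Z'$ be the union of the components of $Z$
whose codimension is not $k$. The set $Z_k\cap Z'$ has codimension at
least $k+1$ and, by (F1), so does $Z_k(u)\cap Z'(u)$ for almost every
$u$. Hence $L\not\subseteq Z'(u)$. A component of
$Z(u)=Z_k(u)\cup Z'(u)$ that contains $L$ must then lie in $Z_k(u)$, and
so it equals $L$. This proves the claim.

By Lemma~\ref{lem:sections}(i), the terms in \eqref{eq:slicing} with
$|S|<k$ vanish. If $|S|=k$, then by Lemma~\ref{lem:sections}(ii)--(iii)
the inner integral extends over at most $n-p$ products of $k$
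hyperplanes. By Lemma~\ref{lem:hyperplane}, each product contributes at
most $(2\rho/(\sqrt\pi\,t))^k$. Finally, $\psi_{\mc V\setminus S}$
integrates to one, and there are at most $\binom nk$ such sets $S$.
\end{IEEEproof}

\subsection{The lower bound}

\begin{theorem}{\bf\emph{(Distance from the unobservable set)}}
\label{thm:tube}
Consider the family \eqref{eq:family}, and let the coordinates of $a$
satisfy (A1). Let $\kappa\ge1$ be any integer such that $Z$ has
codimension at least $\kappa$. Then, for all $\varepsilon>0$,
\begin{align*}
 \Pr\big(\dist(a,Z)\le\varepsilon\big)
 \le(n-p)\sum_{k=\kappa}^n\binom nk
 \Big(\sqrt{\tfrac{8\pi e}{k}}\;\rho\varepsilon\Big)^k
 \le n\left(\frac{30\rho n\varepsilon}{\kappa^{3/2}}\right)^\kappa .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $Z_k$ be nonempty. By Lemma~\ref{lem:local}, on the event
$\dist(a,Z_k)\le\varepsilon$ the integral of $\varphi_t(z-a)$ over $Z_k$
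is at least $(\pi t^2)^{-k}e^{-\varepsilon^2/t^2}$.
Lemma~\ref{lem:total} bounds the expectation of this integral. By
Markov's inequality,
\begin{align*}
 \Pr\big(\dist(a,Z_k)\le\varepsilon\big)\le
 (n-p)\binom nk\,(2\sqrt\pi\,\rho t)^k\,e^{\varepsilon^2/t^2}.
\end{align*}
Select $t=\varepsilon\sqrt{2/k}$ and sum over $k$ to obtain the first
inequality.

For the second one, let $c_0=e\sqrt{8\pi e}<22.5$ and
$\theta=c_0\rho n\varepsilon/\kappa^{3/2}$. We need and assert this
inequality between the two bounds only for $\theta<1$: for $\theta\ge1$
the last expression exceeds one, and so it bounds the probability
trivially. By $\binom nk\le(en/k)^k$ and
$(\kappa/k)^k\le e^{-(k-\kappa)}$, for $\theta<1$ the middle expression
is at most
\begin{align*}
 n\sum_{k\ge\kappa}\theta^k\Big(\frac\kappa k\Big)^{3k/2}
 \le n\theta^\kappa\sum_{j\ge0}e^{-3j/2}
 \le 1.3\,n\theta^\kappa\le n(1.3\,\theta)^\kappa .
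\end{align*}
To conclude, observe that $1.3\,c_0<30$.
\end{IEEEproof}

The display in Theorem~\ref{thm:tube} is thus to be read as two upper
bounds on the probability. Both hold for every $\varepsilon$, and the
first is the smaller one whenever the second is below one. We can now
state our main result.

\begin{theorem}{\bf\emph{(Quantitative structural observability)}}
\label{thm:main}
Consider a structurally observable network with $n$ nodes, surplus
$\kappa$, and weights satisfying (A1). Then, for all $\varepsilon>0$,
\begin{align*}
 \Pr(\delta\le\varepsilon)\le30\rho n^2\varepsilon,\qquad
 \Pr(\delta\le\varepsilon)\le
 n\left(\frac{30\rho n\varepsilon}{\kappa^{3/2}}\right)^\kappa,
 \qquad\text{and}\qquad
 \E[\delta]\ge\frac{\kappa^{3/2}}{60\rho\,n^{1+1/\kappa}} .
\end{align*}
The same bounds hold if $\Delta$ in \eqref{eq:radius} is allowed to have
complex entries.
\end{theorem}
\begin{IEEEproof}
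By Lemma~\ref{lem:surplus}, the codimension of $Z$ is at least
$\kappa\ge1$. For both real and complex perturbations,
$\delta\ge\dist(a,Z)$. The two tail bounds follow from
Theorem~\ref{thm:tube}, applied with the integers $1$ and $\kappa$. The
second one reads
$\Pr(\delta\le\varepsilon)\le(\varepsilon/\varepsilon_0)^\kappa$, where
$\varepsilon_0=\kappa^{3/2}/(30\rho n^{1+1/\kappa})$. Therefore,
\begin{align*}
 \E[\delta]\ge\int_0^{\varepsilon_0}
 \big(1-(\varepsilon/\varepsilon_0)^\kappa\big)\dd\varepsilon
 =\frac{\kappa}{\kappa+1}\,\varepsilon_0\ge\frac{\varepsilon_0}2 .
\end{align*}
\end{IEEEproof}

\begin{remark}{\bf\emph{(The surplus is the exact tail exponent for
Gaussian weights)}}
Fix any structurally observable network with independent standard
Gaussian weights, and let $U$ attain the minimum in \eqref{eq:surplus}.
If $\chi(U)=0$, let $S=R(U)\setminus U$. With positive probability the
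principal submatrix on $U$ is nonnegative, and then it has a real
eigenvector $x$, which we extend by zero. If $\chi(U)=1$, let $S$
consist of $\kappa$ nodes of $R(U)$. The other $|U|-1$ rows in $R(U)$
annihilate a real vector $x\ne0$ supported in $U$, and we take
$\lambda=0$.

In both cases $|S|=\kappa$, the vector $x$ depends only on the rows
outside $S$, and it becomes an unobservable eigenvector once the rows in
$S$ are made orthogonal to it. Given $x$, the costs of these $\kappa$
corrections are independent, and each is zero or the modulus of a
standard Gaussian. Hence,
$\Pr(\delta\le\varepsilon)\ge c\,\varepsilon^\kappa$ for
$\varepsilon\le1$, where $c>0$ depends on the network. Together with
Theorem~\ref{thm:main}, this shows that $\Pr(\delta\le\varepsilon)$ is
of exact order $\varepsilon^\kappa$ as $\varepsilon\to0$.
\hfill$\square$
\end{remark}

\begin{remark}{\bf\emph{(Constraint graphs, consensus networks, and
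noisy weights)}}
Theorem~\ref{thm:tube} applies with $\kappa=1$ to every family
\eqref{eq:family} that contains an observable matrix. This covers the
constraint graphs of \cite{BFGP}, provided that the modifiable weights
satisfy (A1): the remaining weights are arbitrary and are stored in the
$g_i$. It also covers directed consensus dynamics, where $g_i=e_i$, the
columns of $F_i$ are the vectors $e_j-e_i$, and perturbations are
measured on the edge weights. Moreover, adding independent Gaussian
noise of variance $\sigma^2$ to arbitrary nominal parameters gives a
radius of at least $\eta\sigma/(12n^2)$ with probability at least
$1-\eta$. All our results have controllability counterparts, obtained by
transposition. \hfill$\square$
\end{remark}

\section{Fragile and Robust Topologies: the Case of Multi-Hub Stars and
Block Lines}\label{sec:examples}
In this section the weights are independent and uniform in $[0,1]$, as
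in \cite{BFGP}. We generalize each of the two examples of that paper.
The first generalization shows that Theorem~\ref{thm:main} is sharp. The
second shows that a suitable topology can exceed the guaranteed radius
by far.

\smallskip\noindent
\emph{(Star network with $\kappa$ hubs)} This network has $\kappa$ hubs,
which are the sensors, and $n-\kappa$ leaves. Each leaf is joined to
each hub in both directions, and all nodes have self-loops. For every
nonempty set $U$ of leaves, $R(U)=U\cup\mc O$. Hence, the surplus equals
$\kappa$.

\begin{theorem}{\bf\emph{(Stars are least robust up to a constant)}}
\label{thm:star}
Let $1\le\kappa<n/2$, and let the weights be independent and uniform in
$[0,1]$. Let $\delta_\star$ be the radius of the star with $n$ nodes and
$\kappa$ hubs. Then
\begin{align*}
 \frac1{60}\,\frac{\kappa^{3/2}}{n^{1+1/\kappa}}
 \le\min_{(\mc G,\mc O)}\E[\delta]\le\E[\delta_\star]
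 \le6\,\frac{\kappa^{3/2}}{n^{1+1/\kappa}},
\end{align*}
where the minimum is over all networks with $n$ nodes and surplus at
least $\kappa$.
\end{theorem}
\begin{IEEEproof}
The first inequality follows from Theorem~\ref{thm:main}, whose bound on
$\E[\delta]$ increases with $\kappa$. For the last one we create a
symmetry, as is done in \cite{BFGP} for $\kappa=1$. Suppose that the
self-loops of $\kappa+1$ leaves have the same weight $\lambda$. The
$\kappa$ rows of the hubs annihilate some nonzero vector supported on
these leaves, and this vector is an unobservable eigenvector. Thus, if
an interval of length $W$ contains the self-loop weights of $\kappa+1$
leaves, moving them to its midpoint shows that
$\delta_\star\le\sqrt{\kappa+1}\,W/2$.

Let $q=n-\kappa$, and let $s_1<\dots<s_q$ be the self-loop weights of
the leaves. Let $b=\lfloor(q-1)/\kappa\rfloor\ge1$ and
\begin{align*}
 W=\min_{1\le j\le b}\big(s_{j\kappa+1}-s_{(j-1)\kappa+1}\big).
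\end{align*}
The spacings of $q$ uniform points are distributed as $q+1$ independent
standard exponential variables divided by their sum, and the sum is
independent of these ratios. Hence,
$\E[W]=\E[\min_jG_j]/(q+1)$, where $G_1,\dots,G_b$ are independent Gamma
variables of shape $\kappa$.

We can write $G_j=\xi_j^{1/\kappa}G_j'$, where $\xi_j$ is uniform in
$[0,1]$, $G_j'$ is Gamma of shape $\kappa+1$, and all these variables
are independent. By selecting the index of the smallest $\xi_j$ and
using Jensen's inequality,
\begin{align*}
 \E[\min_jG_j]\le(\kappa+1)\big(\E[\min_j\xi_j]\big)^{1/\kappa}
 =(\kappa+1)(b+1)^{-1/\kappa}.
\end{align*}
Since $b+1\ge q/\kappa$, $q\ge n/2$, and $(2\kappa)^{1/\kappa}\le2$, we
conclude that
\begin{align*}
 \E[\delta_\star]\le
 \frac{(\kappa+1)^{3/2}\kappa^{1/\kappa}}{2\,q^{1+1/\kappa}}
 \le\frac{(\kappa+1)^{3/2}(2\kappa)^{1/\kappa}}{n^{1+1/\kappa}}
 \le\frac{2^{5/2}\kappa^{3/2}}{n^{1+1/\kappa}} .
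\end{align*}
\end{IEEEproof}

Together with Lemma~\ref{lem:surplus}(iii), Theorem~\ref{thm:star}
quantifies the value of redundant paths in networks with self-loops. One
path from each node to the sensors guarantees an expected radius of
order $n^{-2}$, two disjoint paths guarantee $n^{-3/2}$, and three
guarantee $n^{-4/3}$. No fixed number of disjoint paths guarantees the
order $1/n$ of the line.

\smallskip\noindent
\emph{(Block line network)} A line fails at its weakest edge. We replace
each edge with a matrix that is very unlikely to be nearly singular. For
$r\ge2$, let $P$ be the incidence matrix between the hyperplanes and the
points of the $r$-dimensional projective space over the field with five
elements. Let $d=(5^r-1)/4$ and $w=5d+1$. Then $P$ is a $w\times w$
matrix with $d$ ones in each row and column, and two distinct columns
have $(d-1)/5$ ones in common. Consequently,
\begin{align}\label{eq:design}
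 P^\T P=\frac{4d+1}5\,I+\frac{d-1}5\,\mathbf 1\mathbf 1^\T
 \succeq\frac{4d}5\,I .
\end{align}
Partition the nodes into layers $\mc V_0,\dots,\mc V_L$ of $w$ nodes,
where the last layer may be smaller, and place sensors on $\mc V_0$. The
network matrix is
\begin{align}\label{eq:blockline}
 A=\begin{bmatrix}
 D_0&M_1\\ K_1&D_1&\ddots\\ &\ddots&\ddots&M_L\\ &&K_L&D_L
 \end{bmatrix},
\end{align}
where $D_\ell$ is diagonal, $M_\ell$ has the pattern of $P$, and
$K_\ell$ has the pattern of $P^\T$. The rows and columns of the nodes
missing from the last layer are deleted.

We need the following result of Brailovskaya and van Handel
\cite[Sections 1.1 and 2.3.2]{BvH}. Let $X$ be a sum of independent,
centered, symmetric $w\times w$ random matrices, each of spectral norm
at most $\beta$. Let $\sigma^2=\|\E[X^2]\|$, and let $\nu^2$ be the
spectral norm of the covariance matrix of the $w^2$ entries of $X$.
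Then, for an absolute constant $C_0$,
\begin{align}\label{eq:BvH}
 \E\|X\|\le2\sigma+C_0\big(\nu^{1/2}\sigma^{1/2}(\log w)^{3/4}
 +\beta^{1/3}\sigma^{2/3}(\log w)^{2/3}+\beta\log w\big).
\end{align}

\begin{lemma}{\bf\emph{(Robustly invertible blocks)}}\label{lem:block}
Let $M$ have the pattern of $P$ and independent weights uniform in
$[0,1]$. If $r$ is sufficiently large, then the smallest singular value
of $M$ satisfies
\begin{align*}
 \Pr\big(\sigma_{\min}(M)<\sqrt d/50\big)\le\exp(-\pi d/10^4).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $M=P/2+N$. On the pattern of $P$, the entries of $N$ are centered,
are bounded by $1/2$, and have variance $1/12$. Let $P=Q(P^\T P)^{1/2}$
be the polar decomposition, and let $q_i^\T$ be the $i$-th row of the
orthogonal matrix $Q$. Define
\begin{align*}
 X=\tfrac12(Q^\T N+N^\T Q)
 =\sum_{(i,j):\,P_{ij}=1}\tfrac12N_{ij}\,(q_ie_j^\T+e_jq_i^\T).
\end{align*}
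For every real unit vector $x$, equation \eqref{eq:design} gives
\begin{align}\label{eq:numrange}
 \|Mx\|\ge x^\T Q^\T Mx\ge\sqrt{d/5}-\|X\| .
\end{align}

We apply \eqref{eq:BvH} with $\beta=1/2$. The linear map $N\mapsto X$
does not increase the Frobenius norm, so that $\nu^2\le1/12$. Let
$\circ$ denote the entrywise product. By expanding the squares of the
summands,
\begin{align*}
 \E[X^2]=\tfrac1{48}\big(2d\,I+Q^\T(P\circ Q)+(P\circ Q)^\T Q\big).
\end{align*}
Since $\|P\circ Q\|\le\|Q\|_\F=\sqrt w$, we have
$\sigma^2\le(d+\sqrt w)/24$. Thus,
$\E\|X\|\le(1/\sqrt6+o(1))\sqrt d$ as $r\to\infty$. Because
$1/\sqrt5-1/\sqrt6>0.038$, for large $r$ we obtain
$\E\|X\|\le\sqrt{d/5}-0.03\sqrt d$.

Finally, $\|X\|$ is a $1$-Lipschitz function of the weights. A uniform
weight is the image of a standard Gaussian under the Gaussian
distribution function, which is $(2\pi)^{-1/2}$-Lipschitz. By Gaussian
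concentration, $\Pr(\|X\|>\E\|X\|+s)\le e^{-\pi s^2}$. The statement
follows from \eqref{eq:numrange} with $s=0.01\sqrt d$.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Non-vanishing radius with logarithmically many
sensors)}}\label{thm:line}
There is an absolute constant $C$ with the following property. Whenever
$C\log n\le p<n$ and $p\geq1$, there is a network with $n$ nodes and $p$
sensors such that, for independent weights uniform in $[0,1]$,
\begin{align*}
 \Pr\big(\sqrt p/300\le\delta\le\sqrt p\,\big)\ge1-1/n .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Select the largest $r$ with $w\le p$. If $C$ is large, so is $r$, and
Lemma~\ref{lem:block} applies. The next value of $w$ is $5w+1$, so that
$5d\le p\le5w\le30d$. Take the network \eqref{eq:blockline}, and place
the remaining $p-w$ sensors arbitrarily.

Let $x$ be an unobservable eigenvector of $A+\Delta$, with
$\Delta\in\mc A_{\mc G}$. Let $\ell\ge1$ be the first layer on which the
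restriction $x^{(\ell)}$ of $x$ is nonzero. The eigenvector equations of
layer $\ell-1$ reduce to $(M_\ell+\Delta_\ell)x^{(\ell)}=0$, where
$\Delta_\ell$ is the corresponding block of $\Delta$. Hence,
$\delta\ge\min_\ell\sigma_{\min}(M_\ell)$. Deleting columns does not
decrease $\sigma_{\min}$, so Lemma~\ref{lem:block} also covers $M_L$.
Therefore $\delta\ge\sqrt d/50\ge\sqrt p/300$, except with probability
at most $n\exp(-p/10^5)$. This is at most $1/n$ if $C\ge2\cdot10^5$.

For the upper bound, select a node without a sensor and delete its
outgoing edges other than the self-loop. There are at most $2d\le p$ of
them, and their removal prevents observability.
\end{IEEEproof}

\begin{remark}{\bf\emph{(Number of sensors in layered networks)}}
Consider any network with $p$ sensors whose nodes form layers of size at
most $p$, with edges only inside a layer or between consecutive layers.
Each of the $n-p$ nodes without a sensor has at most $3p$ outgoing
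edges. The cut argument of \cite{BFGP}, combined with Jensen's
inequality, gives $\E[\delta]\le\sqrt{3p}\,(n-p+1)^{-1/(3p)}$. This is
$o(\sqrt p)$ if $p=o(\log n)$, and it tends to zero if
$p\le\log n/(2\log\log n)$. Within this class, then, the number of
sensors in Theorem~\ref{thm:line} is optimal for a radius of order
$\sqrt p$, and optimal up to a factor $\log\log n$ for a non-vanishing
radius. The construction relies on the nonzero mean of the weights, and
we have not optimized its constants. \hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For independent weights with bounded densities, structural observability
implies an observability radius of order at least $n^{-2}$, and a
surplus $\kappa$ raises this guarantee to
$\kappa^{3/2}n^{-1-1/\kappa}$. For weights uniform in $[0,1]$, stars
with $\kappa<n/2$ hubs attain the guarantee up to a constant, whereas
block lines keep a non-vanishing radius with logarithmically many
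sensors.

Our lower bound is sharp as a worst case over topologies, and it does
not determine the radius of each individual graph. Our proof does not
cover symmetric weights, because a single parameter then enters two
rows. We also leave open whether, for weights uniform in $[0,1]$, some
topology has a non-vanishing radius with a bounded number of sensors.

\end{document}
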